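# Primal Central Paths and the Choice of the Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Nemirovski proved that, up to an additive term, the central path of a $\nu$-self-concordant barrier is at most $\nu^{1/4}$ times longer than the Riemannian distance between its endpoints. We ask how much of this loss can be removed by choosing a better barrier. On a bounded convex set, for any $k\ge2$, a $\nu$-barrier can be changed into a $(\nu+k)$-barrier that loses only $O((1+\nu/k)^{1/4})$, up to an additive $O(\sqrt{\nu+k})$. Conversely, for $0\le k\le n^{1/3}$ we construct a bounded convex set in $R^n$ on which *every* barrier with parameter at most $n+k$ loses $\Omega((n/(k+1))^{1/4})$. When $k\to\infty$ and $k=o(n^{1/3})$, the constants also match: the best loss that can be guaranteed is $(1+o(1))(n/4k)^{1/4}$. Finally, for every barrier on $R^n_+$ with parameter $n^{1+o(1)}$, some linear program has a long segment of its central path with ratio $n^{1/4-o(1)}$.

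**Keywords** Self-concordant barriers · Central path · Riemannian distance · Short-step methods · Lower bounds

**Mathematics Subject Classification** 52A41 · 53C22 · 90C25 · 90C51

## 1 Introduction

A primal path-following method is determined by a barrier and by a curve that the barrier generates. Let $Q$ be a bounded open convex set in a finite-dimensional space $E$, and let $f$ be a $\nu$-self-concordant barrier for it, with minimizer $x_f$ (definitions are in Sect. 2). We consider two kinds of curves.

- To maximize a linear form $c\ne0$ over $Q$, one follows the *central path*
$$f'(x(t))=tc,\qquad t\ge0. \tag{1.1}$$
- To find a point of $Q$ satisfying a feasible system $\mathcal A(x-x_f)=d$, where $\mathcal A$ is onto and $d\neq0$, one follows
$$x(t)=\operatorname{argmin}\{f(x):\mathcal A(x-x_f)=td\},\qquad 0\le t\le1. \tag{1.2}$$

Write $\rho[x(\cdot),t_0,t_1]$ for the length of a segment of the path in the metric $f''$, and $\sigma$ for the distance in this metric. Nesterov and Todd [12] showed that $\rho$ measures the work of a short-step method following the path, while $\sigma$ bounds from below the work of any short-step method. They proved that $\rho\le\sqrt2\,\sigma$ for primal-dual central paths. For the primal path (1.1), Nesterov and Nemirovski [11, Theorem 4.1] obtained
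$$\rho\le\ln2+\nu^{1/4}\sqrt{\sigma(\sigma+\ln12)},\qquad \sigma=\sigma(x(t_0),x(t_1)). \tag{1.3}$$

A bad example for one barrier would leave open whether the factor $\nu^{1/4}$ comes from the set or from a poor choice of $f$. We therefore optimize over the barrier. Every $Q\subset R^n$ has barriers with parameter $n$, such as the universal barrier [8, 10] and the entropic barrier [4, 5]. In general no smaller parameter is possible [10, Proposition 2.3.6].

**Definition 1.1** The *loss* $\kappa(f)$ is the infimum of the numbers $\kappa$ for which $\rho[x(\cdot),t_0,t_1]-\kappa\,\sigma(x(t_0),x(t_1))$ is bounded above over all segments of all paths (1.1). Put
$$\kappa(n,k)=\sup_{Q}\ \inf_f\ \kappa(f),$$
where $Q\subset R^n$ is bounded, open and convex, and $f$ is an $(n+k)$-self-concordant barrier for $Q$.

By (1.3), $\kappa(n,k)\le n^{1/4}$. A simple computation suggests what the extra $k$ units can buy.

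*Example 1.1* Let $n-1=rw$, and equip the orthant with the barrier $-K\ln y-\sum_{i<n}\ln x_i$. Split the $x_i$ into $r$ blocks of size $w$. Let $\ln y$ decrease at unit rate, and let the blocks take equal turns in which their logarithms decrease at the same rate. After a full round, the length of this curve exceeds the distance between its ends by the factor
$$\sqrt{\frac{K+w}{K+w/r}}.$$
For $K\ll n$ and $r\approx\sqrt{n/K}$, this is about $(n/4K)^{1/4}$.

Our main result is that this computation gives the right answer for the best barrier on the worst set:
$$\kappa(n,k)=\Theta\Big(\Big(\frac n{k+1}\Big)^{1/4}\Big)\quad\text{for }0\le k\le n^{1/3},$$
$$\kappa(n,k)=(1+o(1))\Big(\frac n{4k}\Big)^{1/4}\quad\text{for }k\to\infty,\ k=o(n^{1/3}).$$
In particular, (1.3) has the right order for the universal and entropic barriers. On the other hand, increasing the parameter by any fixed percentage permits a bounded loss. For $n^{1/3}\ll k\ll n$ our bounds do not match.

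Lower bounds valid for general barriers were proved in [2, 15]. They rule out strong polynomiality, and do not compare the central path with a shortest curve. A ratio analogous to $\rho/\sigma$ is studied in [14] for the Fisher metrics of particular statistical families. We know of no earlier bound on $\kappa(n,k)$ other than the one given by (1.3).

Several of our tools are borrowed. Giving extra weight to the logarithm of an objective gap goes back at least to Renegar [13]; our modified barrier has this effect for all objectives at once. Widely separated scales are used to shape central paths in [1, 2], and repeated constraints are used in [6]. The small lifted description of a polygon in Sect. 5 follows [3, 7].

Section 2 collects the facts about barriers that we need. Section 3 constructs the modified barrier and bounds its loss. Section 4 proves the lower bound. Section 5 shows that, for linear programs in standard form, a polynomial gap between $\rho$ and $\sigma$ remains if a barrier with nearly linear parameter is chosen before the data.

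## 2 Self-Concordant Barriers

A convex $C^3$ function $f$ on an open convex set $Q$ is *self-concordant* if it tends to infinity at every boundary point and
$$|D^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|h\|_x^2=\langle f''(x)h,h\rangle.$$
All such functions in this paper have positive definite Hessians. We call $f$ a *$\nu$-self-concordant barrier*, or a $\nu$-barrier, if also $\langle f'(x),h\rangle^2\le\nu\|h\|_x^2$. The following facts can be found in [9, 10]; see also [11, Proposition 2.1].

**Proposition 2.1** *Let $f$ be self-concordant on $Q$, and let $x\in Q$.*

(i) *If $\|u-x\|_x<1$, then $u\in Q$. For all $u\in Q$,*
$$\langle f'(u)-f'(x),u-x\rangle\ge\frac{\|u-x\|_x^2}{1+\|u-x\|_x}. \tag{2.1}$$

(ii) *Let $f$ be a $\nu$-barrier and $u\in\operatorname{cl}Q$. Then $\langle f'(x),u-x\rangle\le\nu$. If this quantity is nonnegative, then $\|u-x\|_x\le3\nu$, and hence $x+(x-u)/(3\nu)\in\operatorname{cl}Q$.*

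(iii) *The Legendre transform $f_*$ is self-concordant on the open convex set $f'(Q)$, which equals $E^*$ if $Q$ is bounded. We have $f_*''(f'(x))=[f''(x)]^{-1}$. Thus $f$ is a $\nu$-barrier if and only if $\langle s,f_*''(s)s\rangle\le\nu$ on $f'(Q)$.*

If an affine function $D$ is positive on $Q$, then (i) gives $|\langle D',h\rangle|\le D(x)\|h\|_x$. Consequently,
$$|\ln D(u)-\ln D(v)|\le\sigma(u,v). \tag{2.2}$$

In the next two lemmas, $f$ is a $\nu$-barrier for $Q$. The first is a finite-range form of the standard argument for lower bounds on $\nu$ [9, 10].

**Lemma 2.1** *If $z\in Q$, $z-d\notin Q$, and $z+Md\in Q$ with $M>0$, then*
$$-\langle f'(z),d\rangle\ge1-2(\nu+1)/M.$$

*Proof* Put $\chi(t)=f(z+td)$. Proposition 2.1 gives $\chi''(t)\ge(1+t)^{-2}$ and $\chi'(M/2)\le2\nu/M$. Integrating the first inequality over $[0,M/2]$, we get $\chi'(0)\le2\nu/M-1+2/M$. □

**Lemma 2.2** *Let $u,v\in Q$ and $\theta>0$. Assume that $u+\theta(u-v)$ and $v+\theta(v-u)$ lie in $\operatorname{cl}Q$, and put $H=2\ln(1+1/\theta)$. Then*
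$$|f(u)-f(v)|\le\nu H,\qquad \sigma(u,v)\le\sqrt\nu\,(H+1).$$

*Proof* Parametrize the segment between the two outer points by $t\in[0,1]$. Let $\chi$ be the restriction of $f$ to it, and let $I$ be the interval corresponding to $[u,v]$. Then $\int_I\frac{dt}{t(1-t)}=H$, and $|\chi'|\le\frac{\nu}{t(1-t)}$ by Proposition 2.1(ii). This proves the first bound. Integration by parts gives $\int_It(1-t)\chi''\,dt\le\nu(H+2)$. By the Cauchy inequality, $\int_I\sqrt{\chi''}\,dt\le\sqrt{\nu H(H+2)}$. □

## 3 Barriers with Nearly Geodesic Central Paths

Let $f$ be a $\nu$-barrier for a bounded set $Q$, normalized by $x_f=0$ and $f(0)=0$. Fix $k\ge2$ and $0<\epsilon\le\frac1{10}$, and put
$$\bar\nu=\nu+k,\qquad \mu=\frac k{1+8\epsilon}\ge1,\qquad \delta=\frac{\epsilon\mu}{\bar\nu}\le\epsilon.$$
We modify $f$ in the dual space by setting
$$U(s)=\frac{\bar\nu}\epsilon+f_*(s),\qquad \Phi(s)=f_*(s)-\mu\ln U(s). \tag{3.1}$$
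Let $V$ be the Legendre transform of $\Phi$, and let $h(s)=\sup_{x\in Q}\langle s,x\rangle$. Note that $0\le f_*(s)\le\langle s,f_*'(s)\rangle\le h(s)$. In particular, $\mu/U\le\delta$.

**Lemma 3.1** *The function $g=(1+5\delta)V$ is a $(\nu+k)$-barrier for $Q$, with minimizer $0$.*

*Proof* For $x\in Q$ and $0<\theta<1$, integration of $\langle f'(tx),x\rangle\le\nu/(1-t)$ gives $f(\theta x)\le-\nu\ln(1-\theta)$. Taking $\theta=1/(1+\epsilon)$, we obtain $f_*\ge h/(1+\epsilon)-\nu/\epsilon$. Therefore
$$p(s):=\frac{\langle s,f_*'(s)\rangle}{U(s)}\in[0,1+\epsilon]. \tag{3.2}$$
Since $\Phi'=(1-\mu/U)f_*'$, Proposition 2.1(ii) yields
$$\langle s,\Phi'(s)\rangle=\langle s,f'_*(s)\rangle-\mu p(s)\ge h(s)-\bar\nu. \tag{3.3}$$

The higher derivatives in a fixed direction are
$$D^2\Phi=\Big(1-\frac\mu U\Big)D^2f_*+\frac{\mu(Df_*)^2}{U^2}=:a_1^2+a_2^2, \tag{3.4}$$
$$D^3\Phi=\Big(1-\frac\mu U\Big)D^3f_*+\frac{3\mu\,D^2f_*\,Df_*}{U^2}-\frac{2\mu(Df_*)^3}{U^3},$$
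where $a_1,a_2\ge0$. Using $\mu\ge1$ and $\sqrt\mu/U\le\delta$, we get
$$|D^3\Phi|\le\frac{2a_1^3+3\delta a_1^2a_2+2a_2^3}{1-\delta}\le2\,\frac{1+\delta}{1-\delta}\,(D^2\Phi)^{3/2}.$$
For $\delta\le\frac1{10}$ we have $\big(\frac{1+\delta}{1-\delta}\big)^2\le1+5\delta$. Hence $g_*(s)=(1+5\delta)\Phi(s/(1+5\delta))$ is self-concordant, and so is $g$.

The domain of $g$ is the open convex set $\Phi'(E^*)\subseteq Q$. Applying (3.3) along rays shows that its support function is $h$. It therefore equals $Q$. The minimizer of $g$ is $\Phi'(0)=0$. Finally, by (3.2), (3.4) and Proposition 2.1(iii), the parameter of $g$ is at most
$$(1+5\delta)\big(\nu+(1+\epsilon)^2\mu\big)\le\nu+(1+3\epsilon)\mu+5\delta\bar\nu=\nu+k.\qquad\square$$

It is convenient to measure lengths in the metric $V''$, which is a constant multiple of $g''$. The map $x=\Phi'(s)$ is an isometry between the metrics $\Phi''$ and $V''$. Define
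$$\omega(s)=\langle s,f_*'(s)\rangle-f_*(s),\qquad \tau(s)=\ln U(s),\qquad b=\big(\mu(\nu+\mu)\big)^{1/4},$$
$$\Lambda=\frac b2\,\tau+\frac{\omega+\mu\tau}{2b},\qquad \gamma(z)=\sqrt{\frac{1+\sqrt{1+z}}2}.$$
The function $\Lambda$ provides a lower bound on distances.

**Lemma 3.2** *For all $s_0,s\in E^*$,*
$$\Lambda(s)-\Lambda(s_0)\le(1+3\epsilon)\,\gamma(\nu/k)\,\sigma\big(\Phi'(s_0),\Phi'(s)\big).$$

*Proof* Since $\omega'(s)=f_*''(s)s$, we have $(D\omega)^2\le\nu D^2f_*$. By (3.4),
$$D^2\Phi\ge(1-\epsilon)\Big(\frac{(D\omega)^2}\nu+\mu(D\tau)^2\Big).$$
The Cauchy inequality now gives
$$(D\Lambda)^2\le\frac14\Big(\frac\nu{b^2}+\frac{(b+\mu/b)^2}\mu\Big)\frac{D^2\Phi}{1-\epsilon}=\frac{\gamma^2(\nu/\mu)}{1-\epsilon}\,D^2\Phi.$$
To finish, use $\gamma(\nu/\mu)\le(1+8\epsilon)^{1/4}\gamma(\nu/k)$ and $(1+8\epsilon)^{1/4}(1-\epsilon)^{-1/2}\le1+3\epsilon$. □

The next estimate is a variant of [11, Lemma 4.1] that treats both kinds of paths together.

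**Lemma 3.3** *Let $x(t)$ be a path (1.1) or (1.2) for $V$. Put $s(t)=V'(x(t))$ and $\xi(t)=\langle s(t),x(t)\rangle$. Then $\xi(t)$ and $V(x(t))$ are nondecreasing, and*
$$\rho[x(\cdot),t_0,t_1]\le\sqrt{\xi(t_1)}.$$
*If $t_0>0$, then also*
$$\rho[x(\cdot),t_0,t_1]\le\frac b2\ln\frac{\xi(t_1)}{\xi(t_0)}+\frac{V(x(t_1))-V(x(t_0))}{2b}.$$

*Proof* The speed $v$ satisfies $v^2=\langle s',x'\rangle$, and $\xi>0$ for $t>0$. For (1.1) we have $s'=s/t$. For (1.2), both $s$ and $s'$ lie in the range of $\mathcal A^*$, and $\mathcal Ax'=\mathcal Ax/t$. In either case the numbers $\langle s,x'\rangle$ and $\langle s',x\rangle$ equal, in some order, $tv^2$ and $\xi/t$. They are thus nonnegative, with sum $\xi'$ and product $\xi v^2$. Hence
$$v\le\frac{\xi'}{2\sqrt\xi},\qquad v\le\Big(\frac{\xi'}\xi\,\langle s,x'\rangle\Big)^{1/2}\le\frac b2\,\frac{\xi'}\xi+\frac1{2b}\,\frac d{dt}V(x(t)).$$
Integration completes the proof. □

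We compare the path with the distance to the whole target set
$$Q_t=\{x\in Q:\langle g'(x(t)),x-x(t)\rangle\ge0\}.$$
For (1.1), it consists of the points whose objective value is at least that of $x(t)$. For (1.2), the set $Q_1$ contains all solutions of the system in $Q$.

**Theorem 3.1** *Let a bounded open convex set $Q$ admit a $\nu$-barrier. For every $k\ge2$ and $0<\epsilon\le\frac1{10}$, it admits a $(\nu+k)$-barrier $g$ such that, in the metric $g''$, every segment of every path (1.1) or (1.2) for $g$ satisfies*
$$\rho[x(\cdot),t_0,t_1]\le(1+3\epsilon)\sqrt{\frac{1+\sqrt{1+\nu/k}}2}\ \sigma(x(t_0),Q_{t_1})+O(1)\sqrt{\nu+k}\,\ln\frac1\epsilon .$$
*Here $O(1)$ is an absolute constant.*

*Proof* It suffices to work with $V$. Write $x_i,s_i,\xi_i$ for the values at $t_i$. If $\xi_1\le\bar\nu$, then $\rho\le\sqrt{\bar\nu}$ by Lemma 3.3. Otherwise, split the segment at the point where $\xi$ equals $\hat\xi=\max\{\xi_0,\bar\nu\}$. The same lemma gives
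$$\rho\le\sqrt{\bar\nu}+\frac b2\ln\frac{\xi_1}{\hat\xi}+\frac{V(x_1)-V(x_0)}{2b}. \tag{3.5}$$

Take any $x=\Phi'(s)\in Q_{t_1}$. By (3.3),
$$h(s_1)-\bar\nu\le\xi_1\le\langle s_1,x\rangle\le\Big(1-\frac\mu{U(s)}\Big)h(s_1).$$
Hence $\xi_1\le h(s_1)\le\bar\nu U(s)/\mu$. Also $U(s_0)\le\bar\nu/\epsilon+\xi_0+\bar\nu\le2\hat\xi/\epsilon$. Thus
$$\ln\frac{\xi_1}{\hat\xi}\le\tau(s)-\tau(s_0)+\ln\frac{2\bar\nu}{\epsilon\mu}.$$
Next, $V(x_1)\le V(x)$ by convexity, and $V\circ\Phi'=\omega+\mu\tau-\mu p$. Substituting in (3.5) and using (3.2), we obtain
$$\rho\le\Lambda(s)-\Lambda(s_0)+\sqrt{\bar\nu}+\frac b2\ln\frac{2\bar\nu}{\epsilon\mu}+\frac\mu b.$$
Since $\sqrt\mu\le b\le\sqrt{\bar\nu}\,(\mu/\bar\nu)^{1/4}$, the last three terms are $O(\sqrt{\bar\nu}\ln\frac1\epsilon)$. Apply Lemma 3.2 and take the infimum over $x$. □

For $\nu\ge16$ and $k=\nu/8$, the factor is $(1+3\epsilon)\sqrt2$, essentially the primal-dual constant of [12]. The gain comes from a stronger lower bound on the length of competing curves. The theorem does not improve the worst-case iteration bound for path-following.

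## 4 Lower Bound for All Barriers on a Fixed Set

We construct a set that forces the motion of Example 1.1 on every barrier. Throughout this section, $n$ exceeds a suitable absolute constant and $0\le k\le\sqrt n$. Put
$$\nu=n+k,\qquad K=k+8,\qquad r=\lceil\sqrt{n/K}\,\rceil,\qquad \alpha=\frac1r,\qquad w=\frac{n-1}r.$$

Partition $\{1,\dots,n-1\}$ into $r$ blocks, each of size at least $\lfloor w\rfloor\ge n/r-1$. For $x\in R^{n-1}$ and an integer $j$, let $X_j$ be the sum of the coordinates in block $j\bmod r$. Fix $L\ge n^2$ and an integer $N\ge n$, and set
$$y_j=e^{-jL},\qquad \ell_j(y)=y_j^\alpha\,(1+y/y_j),$$
$$Q^N=\{(x,y):\ x>0,\ \ 0<y<1,\ \ X_j<\ell_j(y)\ \text{ for }-r<j\le N\}. \tag{4.1}$$
For $N=n$ this is a polytope with at most $3n$ facets. Let $Q^\infty$ be defined by the inequalities with all $j>-r$. It is open, since $\ell_j(y)\to\infty$ locally uniformly in $y>0$.

Let $Q$ be $Q^N$ or $Q^\infty$, and let $f$ be **any** $\nu$-barrier for $Q$. Since $\ell_j(y)\ge y^\alpha$,
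$$Q\supseteq\Big\{x>0,\ 0<y<1,\ \sum_ix_i<y^\alpha\Big\},\qquad 0\in\operatorname{cl}Q. \tag{4.2}$$
If $y_N\le y<1$, each residue class modulo $r$ contains an index $j\in(-r,N]$ with $y\le y_j\le e^{rL}y$. Therefore
$$x_i<2e^Ly^\alpha\qquad\text{whenever }(x,y)\in Q,\ y\ge y_N. \tag{4.3}$$

Let $z(y)$ minimize $f$ on the section at height $y$, and put $\phi(y)=f(z(y))$. Then $f'(z(y))=\phi'(y)e_y$, where $e_y$ is the last coordinate vector. The function $\phi$ is self-concordant, because its Legendre transform is $t\mapsto f_*(te_y)$.

Denote by $y_f=e^{-\tau_0}$ the height of the minimizer of $f$. Proposition 2.1(ii) shows that
$$\frac1{3\nu+1}\le y_f\le\frac{3\nu}{3\nu+1}.$$
The points $z(e^{-\tau})$ with $\tau_0\le\tau\le T:=NL$ form a segment of the central path for $c=-e_y$. Let $\rho$ be its length and $\sigma$ the distance between its ends. We shall use Lemma 2.1 with $M=16n^2$, for which its lower bound is at least $1-\frac1{2n}$.

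We begin with a shortcut. Near the edge $x=0$, the constraints $x_i>0$ use up almost $n-1$ units of the parameter, so motion in $y$ is cheap.

**Lemma 4.1** *We have*
$$\sigma\le T\Big(\sqrt{K+\alpha w}+\frac9{\sqrt n}\Big),\qquad \phi(y_N)-\phi(y_f)\le\Big(w+K-\frac12\Big)T.$$

*Proof* Consider the curve $\zeta(\tau)$ given by $y=e^{-\tau}$ and $x_i=y^\alpha/(2M)$. At its points define
$$G=-\sum_ix_i\,\partial_if,\qquad G_0=-y\,\partial_yf.$$
By (4.2), Lemma 2.1 applies to each direction $x_ie_i$. Hence $G\ge n-\frac32$. Since $0\in\operatorname{cl}Q$, we also have $G+G_0\le\nu$. Consequently,
$$\beta G+G_0\le k+\tfrac32+\beta(n-1),\qquad0\le\beta\le1. \tag{4.4}$$

The function $\psi(\tau)=f(\zeta(\tau))$ satisfies
$$\psi'=\alpha G+G_0,\qquad \|\zeta'\|_\zeta^2=\psi''+\alpha^2G+G_0.$$
Here $\psi'(T)\le\nu$. Since $(x,1)\in\operatorname{cl}Q$, we also have $\psi'(\tau_0)\ge-\nu y_f/(1-y_f)\ge-3\nu^2$. As $T\ge n^3$, (4.4) gives
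$$\int_{\tau_0}^T\|\zeta'\|_\zeta^2\,d\tau\le(k+\tfrac32+\alpha w)T+4\nu^2\le(K+\alpha w)T.$$
Thus $\zeta$ has length at most $T\sqrt{K+\alpha w}$. By (4.4) with $\beta=\alpha$, the increase of $f$ along $\zeta$ is at most $(w+k+\frac32)T$.

It remains to join $u=z(e^{-\tau})$ to $v=\zeta(\tau)$ at $\tau=\tau_0$ and at $\tau=T$. Put $\theta=e^{-L}/(4M)$. Then $u+\theta(u-v)\in\operatorname{cl}Q$ by Proposition 2.1(ii), and $v+\theta(v-u)\in\operatorname{cl}Q$ by (4.2) and (4.3). In Lemma 2.2 we have $H+1\le3L$. Using $L\le T/n$ and $\nu\le2n$, we get
$$\sigma(u,v)\le\frac{9T}{2\sqrt n},\qquad |f(u)-f(v)|\le6T.$$
Both assertions follow, since $\phi(y_N)\le f(\zeta(T))$. □

The second bound controls the average of $q=-y\phi'(y)$ along the path. The next lemma nearly matches it pointwise from below.

**Lemma 4.2** *If $1\le j\le N$ and $2ny_j\le y\le y_{j-1}/(6M)$, then $q\ge w$.*

*Proof* First we check that, for $y_j\le\tilde y\le y_{j-1}/2$, constraint $j$ is the strongest one on its block. In this range,
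$$\ell_j(\tilde y)\le2y_j^{\alpha-1}\tilde y\le e^Ly_j^\alpha.$$
For $j'\le j-r$ we have $\ell_{j'}(\tilde y)\ge e^Ly_j^\alpha$. For $j'\ge j+r$ we have $\ell_{j'}(\tilde y)\ge e^{(r-1)L}y_j^{\alpha-1}\tilde y$. Both bounds are at least $\ell_j(\tilde y)$.

At $z=z(y)=(x,y)$, consider the directions
$$d_0=y_j^{1-\alpha}\big(\ell_j(y)-X_j\big)e_y,\qquad d_i=x_i\big(e_i+y_j^{1-\alpha}e_y\big),$$
where $i$ runs over block $j\bmod r$. There are at least $n/r$ of them. Their last coordinates are positive and add up to $y+y_j$.

For each such direction $d$, we have $z-d\notin Q$. The point $z+Md$ satisfies constraint $j$, and its height lies between $y$ and $3My\le y_{j-1}/2$. Constraints on the other blocks only weaken as the height grows. Hence $z+Md\in Q$. Summing the inequalities of Lemma 2.1, we get
$$-(y+y_j)\phi'(y)\ge\frac nr\Big(1-\frac1{2n}\Big).$$
Therefore $q\ge\frac nr(1-\frac1{2n})^2\ge w$. □

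Together with self-concordance, these two bounds on $q$ limit the oscillation of the speed of the path.

**Lemma 4.3** *For every $\eta\in(0,1]$,*
$$\rho\ge T\Big(\frac w{(1+\eta)\sqrt w+2K/\eta}-\frac1n\Big).$$

*Proof* Use $\tau=-\ln y$ as the parameter. The speed of the path is $v=y\sqrt{\phi''(y)}$, and
$$v^2=q+\frac{dq}{d\tau},\qquad 0\le q\le\nu,\qquad \int_{\tau_0}^Tq\,d\tau=\phi(y_N)-\phi(y_f).$$
For $1\le j\le N$, let $J_j$ be the $\tau$-interval on which $2ny_j\le y\le y_{j-1}/(12M)$. Its length is $L-\ln(384n^3)$. By Lemma 4.2, on $J_j$ we have $\Delta:=q-w\ge0$. In particular, $J_j\subset[\tau_0,T]$. By Lemma 4.1, the mean of $\Delta$ over $\bigcup_jJ_j$ is at most
$$\frac{w+K-1/2}{1-\ln(384n^3)/L}-w\le K. \tag{4.5}$$

Fix $\tau\in J_j$ and put $h=\eta/\sqrt w\le1$. Apply (2.1) to $\phi$ at the points $y$ and $(1+h)y$. Lemma 4.2 holds at the second point, so
$$\frac{hv^2}{1+hv}\le q-\frac w{1+h}\le\Delta+wh.$$
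This means that $v^2\le w+\Delta/h+(\Delta+wh)v$. Hence
$$v\le\sqrt{w+\Delta/h}+\Delta+wh\le a+\frac{2\Delta}\eta,\qquad a=(1+\eta)\sqrt w.$$
It follows that
$$v\ge\frac{v^2}{a+2\Delta/\eta}\ge\frac w{a+2\Delta/\eta}+\frac\eta2\,\frac d{d\tau}\ln\Big(a+\frac{2\Delta}\eta\Big).$$
Since $0\le\Delta\le\nu$, the integral of the last term over $J_j$ is at least $-\ln(1+\nu)$. Summing over $j$ and using Jensen's inequality with (4.5), we obtain
$$\frac\rho T\ge\Big(1-\frac{\ln(384n^3)}L\Big)\frac w{a+2K/\eta}-\frac{\ln(1+\nu)}L.$$
As $L\ge n^2$ and $w/a\le\sqrt n$, the two error terms total at most $1/n$. □

**Theorem 4.1** *Let $n$ be sufficiently large, $0\le k\le\sqrt n$, and $K=k+8$. For every $(n+k)$-barrier on $Q^N$ or $Q^\infty$, the central path from the minimizer of the barrier to the level $y=y_N$ satisfies*
$$\frac\rho\sigma\ge\Omega(1)\min\Big\{\Big(\frac nK\Big)^{1/4},\ \frac{\sqrt n}K\Big\},\qquad \rho\ge\Omega(1)\,NL.$$
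*If $k=o(n^{1/3})$, then $\rho/\sigma\ge(1-o(1))(n/4K)^{1/4}$. All estimates are uniform in the barrier, in $N\ge n$, and in $L\ge n^2$.*

*Proof* We have $w=(1+o(1))\sqrt{nK}$ and $\alpha w=(1+o(1))K$. Lemma 4.1 gives $\sigma\le(1+o(1))T\sqrt{2K}$. Lemma 4.3 with $\eta=1$ gives $\rho\ge\Omega(1)\,T\min\{\sqrt w,w/K\}$. This proves the first two bounds.

If $k=o(n^{1/3})$, then $K/\sqrt w\to0$. Taking $\eta=(K/\sqrt w)^{1/2}$ yields $\rho\ge(1-o(1))T\sqrt w$. □

The same segment is the path (1.2) for the equation $y=y_N$, and replacing its endpoint by a target set can only decrease $\sigma$. The lower bound therefore applies to all three problems treated in [11, Sect. 5].

**Corollary 4.1** *For $k\ge2$,*
$$\kappa(n,k)\le\sqrt{\frac{1+\sqrt{1+n/k}}2}.$$
*As $n\to\infty$, the following hold.*

(i) *If $0\le k\le n^{1/3}$, then $\kappa(n,k)=\Theta((n/(k+1))^{1/4})$.*

(ii) *If $k\to\infty$ and $k=o(n^{1/3})$, then $\kappa(n,k)=(1+o(1))(n/4k)^{1/4}$.*

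(iii) *If $n^{1/3}\le k\le\sqrt n$, then $\kappa(n,k)=\Omega(\sqrt n/k)$.*

*Proof* Apply Theorem 3.1 to the universal barrier, whose parameter is at most $n$ [8], and let $\epsilon\to0$. For $k<2$ use (1.3) instead. For the lower bounds, fix a barrier on $Q^\infty$ and let $N\to\infty$ in Theorem 4.1. □

Thus a bounded loss requires $k=\Omega(\sqrt n)$, and $k=\Omega(n)$ suffices. We do not know where the threshold lies.

## 5 Barriers for the Nonnegative Orthant

In linear programming one usually fixes a barrier $F$ for $R^n_+$ and restricts it to the feasible affine subspace. The barrier of Sect. 3, in contrast, depends on that subspace. We show that this dependence is necessary.

**Theorem 5.1** *Fix an integer $B\ge1$, and let $n$ be sufficiently large. Let $F$ be a $\nu$-barrier for $R^n_+$ with $\nu\le n^{5/4}$. Then there are a bounded affine section $Q$ of the open orthant and a segment of a central path of $F|_Q$ whose length $\rho$ and endpoint distance $\sigma$ in $Q$ satisfy*
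$$\sigma\ge n^B,\qquad \frac\rho\sigma\ge\frac n\nu\cdot\frac{n^{1/4}}{\ln^5n}.$$

In this section, implied constants may depend on $B$. Put $T=n^B$, and choose the integer $m$ so that $\alpha=2^{-m}$ lies in $(\frac1{2\sqrt n},\frac1{\sqrt n}]$.

**Lemma 5.1** *There are a bounded open polytope $\Pi=\{u:\ell_i(u)>0,\ 1\le i\le p\}$ with $p=O(\ln^2n)$, and affine functions $y,Y$, with the following properties.*

(i) *On $\operatorname{cl}\Pi$ we have $0<y\le1$ and $0<Y\le y^\alpha$.*

(ii) *Every value $y\in[e^{-3T},1]$ is attained at a point of $\operatorname{cl}\Pi$ with $Y\ge(1-1/n)y^\alpha$.*

*Proof* We use reflections as in [3, 7]. Put $\vartheta=e^{-\alpha/n}$, and let $C_d$ be the cone generated by $v_j=(\vartheta^{2j},\vartheta^j,1)$, $0\le j<2^d$. For $d\ge1$ set
$$J=2^d-1,\qquad \pi(v)=v^{(1)}-\vartheta^Jv^{(3)},\qquad \zeta=(-1,0,\vartheta^{-J}).$$
If $j<2^{d-1}$, then $\pi(v_j)>0$ and $v_j+\pi(v_j)\zeta=\vartheta^{2j-J}v_{J-j}$. Hence
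$$C_d=\{v+\lambda\zeta:\ v\in C_{d-1},\ 0\le\lambda\le\pi(v)\}.$$
Since $C_0$ is a ray, this describes $C_d$ by $2d+1$ inequalities in $d+1$ nonnegative variables. The third coordinate is a positive combination of these variables. Setting it equal to $1$ gives a polytope that maps onto the convex hull of the points $(\vartheta^{2j},\vartheta^j)$, $j<2^d$.

Choose $d=O(\ln n)$ with $2^d\ge3nT2^m$. Take $m$ copies of this polytope, and equate the second planar coordinate of each copy with the first planar coordinate of the next. Let $y$ and $Y$ be the two ends of the chain. In each copy the second coordinate is at most the square root of the first, which gives (i). The pairs $(y,Y)=(e^{-j/n},e^{-\alpha j/n})$ are attained for all integers $0\le j\le3nT$. Interpolating between them gives (ii). Finally, pass to the affine hull and discard the inequalities that vanish identically. □

*Proof of Theorem 5.1* (1) *Comparison points.* For an integer $j\in[T,2T]$, let $b^j_i>0$ be the maximum of $\ell_i$ on $\operatorname{cl}\Pi\cap\{y\le e^{-j}\}$. Mixing a maximizer, with weight $\frac1{10}$, with a point where $y=e^{-3T}$ shows that $b^j/10\le b^{j+1}\le b^j$ for $j<2T$.

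The average $\bar u$ of the $p$ maximizers has $\ell(\bar u)\ge b^j/p$. For $\tau\in[j,j+1]$, put $u^{j,\tau}=\frac1n\bar u+(1-\frac1n)u'$, where $u'$ is a point from Lemma 5.1(ii) chosen so that $y(u^{j,\tau})=e^{-\tau}$. This requires a value $y(u')\in[(1-3/n)e^{-\tau},2e^{-\tau}]$, which is available. We obtain
$$Y(u^{j,\tau})\ge(1-5/n)e^{-\alpha\tau},\qquad b^j/n^2\le\ell(u^{j,\tau})\le b^j. \tag{5.1}$$

(2) *Random scaling.* Put $g_i(z)=-z_i\partial_iF(z)$. Lemma 2.1 with $M\to\infty$ gives $g_i\ge1$, and Proposition 2.1(ii) gives $\sum_ig_i\le\nu$. Let $F_a(z)=F(a\circ z)$, where $\circ$ is the coordinatewise product and $\ln a$ is uniform in $[0,R]^n$.

Each derivative of $\mathbf E\,g_i(a\circ z)$ with respect to $\ln z_l$ has absolute value at most $\nu/R$. Hence, along a sequence $R\to\infty$, the first and second derivatives of $\mathbf EF_a$ converge locally uniformly to those of
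$$\bar F(z)=-\sum_i\bar g_i\ln z_i,\qquad \bar g_i\ge1,\quad\sum_i\bar g_i\le\nu.$$
Renumber the coordinates so that $\bar g_i\le2\nu/n$ for $i\le p$.

Write $F_a(\ell,Y)$ for $F_a(\ell_1,\dots,\ell_p,Y,\dots,Y)$. The injective affine map $u\mapsto a\circ(\ell(u),Y(u),\dots,Y(u))$ identifies $\Pi$ with a bounded section $Q$ of the open orthant. The restricted barrier is $f(u)=F_a(\ell(u),Y(u))$.

Put $Y_j=e^{-\alpha j}$ and $P_j=-\partial_YF_a(b^j,Y_j)\ge n/(2Y_j)$. Define
$$G_j(\ell,Y)=F_a(\ell,Y)-F_a(b^j,Y_j)+P_j(Y-Y_j),$$
$$W_j=G_j(b^j/n^2,Y_j)+G_j\big(b^j/n^2,(1-2\alpha)Y_j\big).$$
The function $G_j$ decreases in $\ell$ and is convex in $Y$. By (5.1), $Y(u^{j,\tau})\in[(1-2\alpha)Y_j,Y_j]$. Therefore
$$G_j\ge0\ \text{ for }\ell\le b^j,\qquad G_j\le W_j\ \text{ at every }u^{j,\tau}. \tag{5.2}$$
Evaluating the same expressions for $\bar F$, we get
$$\lim\mathbf EW_j=O\Big(\frac\nu np\ln n+\nu\alpha^2\Big)=O\Big(\frac\nu n\ln^3n\Big).$$

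Let $S$ be the length, in the metric $f''$, of the polygonal line through the points $u^{j,j}$, $T\le j\le2T$. On each edge, every $\ln\ell_i$ changes monotonically by $O(\ln n)$, and $\ln Y$ changes monotonically by $O(\alpha)$. In the metric of $\bar F$, the edge thus has length $O(\sqrt{\nu/n}\,\ln^3n)$. By Jensen's inequality, $\mathbf ES$ is at most the length of the line in the metric of $\mathbf EF_a$. By Markov's inequality, we can fix $a$ so that
$$\frac1T\sum_{j=T}^{2T-1}W_j=O\Big(\frac\nu n\ln^3n\Big),\qquad S=O\Big(T\sqrt{\frac\nu n}\,\ln^3n\Big). \tag{5.3}$$

(3) *The distance.* Let $u(\tau)$ minimize $f$ on the section $y=e^{-\tau}$. By Proposition 2.1(ii), the minimizer of $f$ on $\Pi$ has $y\ge1/(3\nu+1)>e^{-T}$. So $u(\tau)$, $T\le\tau\le2T$, is a segment of the central path for minimizing $y$.

By (2.2), $\sigma\ge T$. By (5.1) and Proposition 2.1(ii), Lemma 2.2 applies to $u(j)$ and $u^{j,j}$ with $\theta=n^{-2}$. Thus
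$$\sigma\le S+O(\sqrt\nu\ln n)=O\Big(T\sqrt{\frac\nu n}\,\ln^3n\Big). \tag{5.4}$$

(4) *The length.* Let $\tau\in[j,j+1]$. From $f(u(\tau))\le f(u^{j,\tau})$ and (5.2), we get $Y(u^{j,\tau})-Y(u(\tau))\le W_j/P_j$. Hence
$$e^{-\alpha\tau}-Y(u(\tau))\le\Delta_jY_j,\qquad \Delta_j=\frac{5+2W_j}n.$$
The tangent to $y^\alpha$ at $e^{-\tau}$ defines an affine function
$$D=e^{-\alpha\tau}\big(1+\alpha(e^\tau y-1)\big)-Y,$$
which is positive on $\Pi$. At $u(\tau)$ it is at most $\Delta_jY_j$. For $0<h\le1$, Lemma 5.1(i) gives
$$D(u(\tau+h))\ge e^{-\alpha\tau}\big(1+\alpha(e^{-h}-1)-e^{-\alpha h}\big)\ge\frac{\alpha h^2Y_j}{32}.$$
Take $h=10\sqrt{\Delta_j/\alpha}$. By (2.2), each subinterval of $[j,j+1]$ of length $h$ contributes at least $1$ to $\rho$. The whole interval also contributes at least $1$, by (2.2) applied to $y$. Its contribution is therefore at least $\max\{1,\lfloor1/h\rfloor\}\ge1/(2h)$. Jensen's inequality and (5.3) now yield
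$$\rho\ge\frac1{20}\sum_{j=T}^{2T-1}\sqrt{\frac{\alpha n}{5+2W_j}}\ge\Omega(1)\,T\sqrt{\frac n\nu}\,\frac{n^{1/4}}{\ln^{3/2}n}.$$
Comparison with (5.4) proves the theorem for large $n$. □

For barriers on the orthant with $\nu=n^{1+o(1)}$, the exponent $1/4$ in (1.3) therefore cannot be lowered, even if an additive term polynomial in $n$ is allowed.
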